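\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{Subexponential PAC Learning of Polytopes and\\ Deterministic $\eps$-Nets via Density Increments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
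\maketitle

\begin{abstract}
A small random sample of $n$ points in $\R^d$ meets every halfspace that contains $\eps n$ of them. The known deterministic constructions of such an $\eps$-net take time exponential in $d$. So do the known algorithms for PAC learning an intersection of $\poly(d)$ halfspaces, unless one assumes a margin or a special distribution.

This paper gives subexponential algorithms for both problems. Our main result is a deterministic algorithm that lists $2^D$ subsets of the input, each with at least $2^{-D}n$ points, such that every halfspace with $\eps n$ points contains almost all of one subset. Here $D=O(d^{8/9}\log^4(d/\eps))$, the running time is $\poly(n)2^D$, and the points are arbitrary.

It follows that $\eps$-nets of size $2^{O(D)}$ can be computed deterministically in time $\poly(n)2^{O(D)}$, and that intersections of $k$ halfspaces can be learned under every distribution in time $2^{O(d^{8/9}\log^4(dk/\eps))}$, even with one-sided adversarial noise.
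\end{abstract}

\section{Introduction}
The input throughout is a set $P$ of $n$ points in $\R^d$, $d\ge2$, and the queries are the open and closed halfspaces. A halfspace is \emph{$\eps$-heavy} if it contains at least $\eps n$ input points. We think of $d$ as large, and assume nothing about the position of the points or the magnitudes of their coordinates.

\paragraph{$\eps$-Samples and $\eps$-nets.}
A weighted subset of $P$ is an \emph{$\eps$-sample} if it estimates the fraction of $P$ in every halfspace up to an additive error $\eps$. A subset is an \emph{$\eps$-net} if it meets every $\eps$-heavy halfspace. A random subset of size $\poly(d/\eps)$ has both properties with high probability~\cite{HW87}.

\paragraph{Deterministic constructions.}
The algorithms of Matou\v{s}ek~\cite{Mat95} and of Chazelle and Matou\v{s}ek~\cite{CM96} remove the randomness at the price of $(d/\eps)^{O(d)}n$ time. Chan~\cite{Cha18} improved the base of the exponential for nets. Maalouf, Jubran, Tukan and Feldman~\cite{MJTF20} point out that a polynomial dependence on the dimension is open. They bypass the problem by bounding the average error over the queries. The task then becomes that of approximating a mean vector, which they do by normalizing the input and running the Frank--Wolfe algorithm~\cite{Cla10}. For the worst-case query we know of no deterministic algorithm that runs in time $\poly(n)2^{o(d)}$ and returns a net of size $2^{o(d)}$, even for $\eps=1/4$.

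\paragraph{PAC learning of polytopes.}
A \emph{$k$-polytope} is an intersection of at most $k$ closed halfspaces. It can be learned from $\poly(dk/\eps)$ examples in time $(dk/\eps)^{O(d)}$, by listing the halfspaces on the sample and covering the negative examples greedily~\cite{BEHW89}. Faster algorithms exist for special distributions; see e.g.~\cite{KOS04,Vem10}. For general distributions, polynomial time would break lattice cryptosystems~\cite{KS09}, and statistical query algorithms need time $2^{\Omega(\sqrt d)}$~\cite{KS07}. Low-degree polynomials do not give time $2^{o(d)}$ even for $k=2$~\cite{She13}. Two recent works obtain subexponential time. The algorithm of Alman, Patel and Servedio~\cite{APS26} does so for $k$ up to about $\log d/\log\log d$. The algorithm of Patel and Vempala~\cite{PV26} allows larger $k$, but needs a margin.

\section{Problem Statement: Finding the Inside of an Unknown Halfspace}
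Both problems would be solved if we could guess, with $o(d)$ bits, a large set of input points that lies almost entirely inside an unknown heavy halfspace.

\begin{definition}[Cell system]
An \emph{$(\eps,D)$-cell system} for $P$ is a family $\mathcal F$ of at most $2^D$ subsets of $P$, each of size at least $2^{-D}n$, such that for every $\eps$-heavy halfspace $H$ some $C\in\mathcal F$ has $|C\cap H|\ge(1-\eps)|C|$.
\end{definition}

It matters that the side is prescribed. The learner of~\cite{APS26} finds large regions on which a halfspace is nearly constant, but it does not choose the constant, and so it treats the $k$ halfspaces one after another. A region on the outer side of a single facet is already outside the whole polytope.

The standard tool for points without a margin is Forster's normalization~\cite{For02,DTK23}. It guarantees a noticeable margin for about a $1/d$ fraction of the points. These points may all be on the wrong side. After we discard them and normalize again, the same may happen at a much smaller scale. Peeling the scales one at a time therefore takes about $d$ guesses. Our question is:
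\textbf{Can cell systems be computed with $D=d^{1-\Omega(1)}$, independently of the number of scales in the input?}

\section{Our contribution}
The answer is positive. The main result is a deterministic construction of an $(\eps,D)$-cell system in time $\poly(n)2^D$, where
\begin{equation}\label{eq:D}
D=D(d,\eps)=O\big(d^{8/9}\log^2d\,\log^2(d/\eps)\big);
\end{equation}
see Theorem~\ref{thm:main}.

\paragraph{Applications.}
\begin{enumerate}[label=(\roman*)]
\item PAC learning of $k$-polytopes under every distribution in time $2^{O(d^{8/9}\log^2d\,\log^2(dk/\eps))}$; see Theorem~\ref{thm:pac} and Table~\ref{tab}. To our knowledge this is the first $2^{o(d)}$ bound for $k\ge\log d$. It remains subexponential for $k=2^{d^{1/20}}$. The hypothesis is a polytope, with subexponentially many facets.
\item The same algorithm tolerates arbitrary negative labels inside the target. For $k=1$ this is reliable agnostic learning~\cite{KKM12} of general halfspaces. A subexponential bound was known for low-weight halfspaces on the Boolean cube~\cite{KT14}.
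\item Deterministic $\eps$-nets for halfspaces whose size and construction time are both subexponential in $d$; see Theorem~\ref{thm:net}.
\item A nonnegative matrix of rank $d$ with a constant fraction of zeros has an all-zero submatrix on a $2^{-d^{8/9+o(1)}}$ fraction of its rows and columns; see Corollary~\ref{cor:zero}. Lovett~\cite{Lov16} asked for such bounds for sparse matrices. Hunter et al.~\cite{HMST24} proved subexponential bounds under restrictions on the magnitudes of the entries, which we do not need.
\end{enumerate}
We do not solve the polynomial-time problem stated in~\cite{MJTF20}. Our algorithm produces nets, not $\eps$-samples, and the nets are much larger than random ones.

\begin{table}[t]
\centering
\caption{\textbf{Distribution-free learning of $k$-polytopes in $\R^d$} to constant error.}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
Logarithm of the time & Citation & Notes\\ \hline
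$O(d\log(dk))$ & \cite{BEHW89} & no assumptions\\
$\sqrt d\,(\log d)^{O(k)}$ & \cite{APS26} & useful only for small $k$\\
$O\big(\sqrt{d\log(1/\rho)\log k}+\log(k/\rho)\big)$ & \cite{PV26} & assumes margin $\rho$\\
$O(d^{8/9}\log^2d\,\log^2(dk))$ & Theorem~\ref{thm:pac} & no assumptions\\ \hline
\end{tabular}
\end{table}

\paragraph{Technique.}
We repeatedly pass to a subset in which the unknown halfspace is denser. If no simple subset increases the density, then the points of the halfspace have nearly the same mean and covariance as the whole input. The points that we peel off can then reduce the covariance substantially in only a few directions. The key step, Lemma~\ref{lem:jump}, shows that all the ways to continue the peeling with little loss of covariance lie near one low-dimensional subspace. One guess in this subspace crosses any number of scales.

Several ingredients are borrowed. Learning through nearly constant regions found by Forster's normalization is the approach of~\cite{APS26}. Increasing the density of a rectangle is standard in work on the log-rank conjecture~\cite{Lov16,HMST24}. Lemma~\ref{lem:reweight} is a dense model argument in the spirit of~\cite{RTTV08}, carried out with Frank--Wolfe reweighting as in~\cite{MJTF20}. Lemma~\ref{lem:halve} combines the identity behind Chow's theorem~\cite{Cho61} with Maurey's sampling method~\cite{Pis81}.

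\section{Preliminaries}
\paragraph{Notations.}
Sets of points may contain repetitions. For a fixed finite set $X$, the symbols $\pr$ and $\E$ refer to a uniform point $x\in X$, and $\pr_T,\E_T$ to a uniform point of $T\subseteq X$. We write $a_+=\max\{a,0\}$ and $a_-=(-a)_+$, and $[a]_M$ is the point of $[-M,M]$ closest to $a$. The norm $\norm{\cdot}$ is Euclidean for vectors and \emph{Frobenius} for matrices. Logarithms are binary. Time is measured on a real RAM with arithmetic operations, comparisons and square roots. All algorithms are deterministic, except in Theorem~\ref{thm:pac}.

\begin{definition}[Normalized set]
A finite set $X\subseteq\R^d$ is \emph{normalized} if $\E[xx^\top]=I$ and $d/2\le\norm{x}^2\le2d$ for every $x\in X$.
\end{definition}

\paragraph{Known tools.}
The next three lemmas follow from published results; see Appendix~\ref{app:tools}.

\begin{lemma}[Normalization]\label{lem:norm}
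Given $n$ nonzero vectors in $\R^d$, we can compute in $\poly(n,d)$ time a subset $Y$ of at least $n/d$ of them, a linear isomorphism $A$ from the span of $Y$ onto some $\R^r$, and numbers $s_y>0$, such that $\{s_yAy\mid y\in Y\}$ is normalized in $\R^r$.
\end{lemma}

\begin{lemma}[Searching a subspace]\label{lem:low}
Let $X\subseteq\R^d$ have $n$ points, let $L$ be a subspace of dimension at most $k$, and let $k,M,1/\eta$ be positive integers. In time $\poly(n,d)(2kM/\eta)^{O(k)}$ we can list $(2kM/\eta)^{O(k)}$ vectors such that for every $w\in L$ some listed $u$ has
\[
\pr\big(\,\big|[u\cdot x]_M-[w\cdot x]_M\big|>\eta\,\big)\le\eta .
\]
\end{lemma}

The \emph{volume} of a $k$-tuple of vectors is the $k$-dimensional volume of the parallelepiped that they span. A tuple from a set $U$ is \emph{locally maximal} if its volume is positive and replacing one of its vectors by a vector of $U$ at most doubles the volume.

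\begin{lemma}\label{lem:vol}
If a finite set $U\subseteq\R^d$ has rank at least $k$, then a locally maximal $k$-tuple can be computed in $\poly(|U|,d)$ time.
\end{lemma}

\section{Density Increment Construction}\label{sec:inc}
In this section $X\subseteq\R^d$ is a normalized set of $n$ points, $d\ge1$, and $d_0$ is a sufficiently large absolute constant. Let $\eps\le1/\max\{d,d_0\}$ be a power of two, and put
\[
\lambda=\log(1/\eps),\qquad \eta=\eps^{10}.
\]
For $w\in\R^d$ let $T=\{x\in X\mid w\cdot x>0\}$, $\alpha=\pr(T)$ and $\beta=1-\alpha$. We call $w$ a \emph{query} if $w\cdot x\ne0$ on $X$ and $\eps/2\le\alpha\le1-\eps$. A set $C\subseteq X$ \emph{gains $\gamma$} for this query if
\[
\pr_T(C)\ge(1+\beta\gamma)\pr(C)+\eta .
\]
In that case the density of $T$ in $C$ is at least $\alpha(1+\beta\gamma)$, and $\pr(C)\ge\eps\eta/2$.

\begin{theorem}[Density increment]\label{thm:inc}
There is a number $B=O(d^{8/9}\lambda\log^2(2d))$ for which the following holds. In time $\poly(n)2^{O(B)}$ we can compute families $\mathcal F_1,\mathcal F_2$ of subsets of $X$ and numbers $\gamma_1,\gamma_2\in[d^{-8/9}/2,\,1/2]$ such that (i) $|\mathcal F_i|\le2^{B\gamma_i}$ for $i=1,2$, and (ii) for every query there is an $i$ such that some set of $\mathcal F_i$ gains $\gamma_i$.
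\end{theorem}

Thus a gain of $\gamma$ costs $B\gamma$ guessed bits. Lemma~\ref{lem:low} handles $d<d_0$, so for the rest of this section let $d\ge d_0$. Set
\[
g=d^{1/9},\quad K=\lceil(112g)^2\rceil,\quad \theta=\frac1{4(K+2)},\quad \phi=\frac1{48\sqrt K},\quad \gamma_1=\frac gd,\quad \gamma_2=\theta .
\]
A query is \emph{stuck} if (ii) fails for it, for the families that Algorithm~\ref{alg:inc} eventually returns. We will prove that no query is stuck. None of the procedures below is given the query.

A \emph{test} is a function $h:X\to[0,1]$. To \emph{add} it to $\mathcal F_i$ means to add the sets $\{h\ge j\eta\}$ for $j=1,\dots,1/\eta$. The function $\eta\sum_j\one_{\{h\ge j\eta\}}$ lies between $h-\eta$ and $h$. Hence every stuck query satisfies
\begin{equation}\label{eq:test}
\E_T[h]\le(1+\beta\gamma_i)\E[h]+2\eta\qquad\text{for every test $h$ added to $\mathcal F_i$.}
\end{equation}

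\begin{lemma}[Moments]\label{lem:mom}
We can add $2^{O(\lambda)}$ explicit tests to $\mathcal F_1$ so that every stuck query satisfies $\norm{\E_T[x]-\E[x]}\le5\beta g/\sqrt d$ and $\norm{\E_T[xx^\top]-I}\le6g$.
\end{lemma}

The set $T$ is unknown. The next procedure replaces it by known weights that have similar moments and hardly exceed $1$.

\begin{lemma}[Reweighting]\label{lem:reweight}
There is a procedure \textsc{Reweight}$(Z,\ell)$, for $Z\subseteq X$ and $\ell:Z\to[-2\sqrt d,2\sqrt d]$, that runs in time $\poly(n)2^{O(\lambda)}$, adds $2^{O(\lambda)}$ tests to $\mathcal F_2$, and lists $2^{O(\lambda)}$ functions on $X$. For every stuck query with $\pr_T(X\setminus Z)\le\eta/\eps^3$, some listed $f$ satisfies
\begin{enumerate}[label=(\roman*),nosep]
\item $0\le f\le(1+\min\{1,2\beta\}\theta)\one_Z$;
\item $\norm{\E[fxx^\top]-I}\le14g$;
\item $\big|\E[fy]-\E_T[\one_Zy]\big|\le78\beta g/\sqrt d$ for every function $y(x)=\ell(x)+v\cdot x$ with $\norm v\le1$.
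\end{enumerate}
\end{lemma}

We say that $w'$ \emph{imitates} $w$ if $\big|[w'\cdot x]_1-[w\cdot x]_1\big|\le2\eta$ for all $x\in X$ outside an \emph{exceptional set} of probability at most $2\eta$. The next lemma crosses one scale with about $g^2$ bits, where a net of the unit ball would take about $d$ bits.

\begin{lemma}[Halving the error]\label{lem:halve}
There is a procedure \textsc{Halve}$(u,\rho)$, for $u\in\R^d$ and $\rho\ge1/(8d)$, that adds $2^{O(\lambda)}$ tests to $\mathcal F_2$ and lists $2^{O(g^2\log^2d+\lambda)}$ vectors, in time $\poly(n)2^{O(g^2\log^2d+\lambda)}$. If $w'$ imitates a stuck query and $\norm{w'-u}\le\rho$, then some listed $u'$ has $\norm{w'-u'}\le\rho/2$.
\end{lemma}

We measure the covariance that is lost by removing a set $S\subseteq X$ as follows. Let $A_S=\E[\one_Sxx^\top]$, let $\mu_1,\dots,\mu_d$ be its eigenvalues, and define
\[
\Psi(S)=\Big(\sum_i(\mu_i-\theta)_+^2\Big)^{1/2}.
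\]
The next lemma crosses any number of scales, since it places no bound on $\norm w$.

\begin{lemma}[Jumping over scales]\label{lem:jump}
There is a procedure \textsc{Jump}$(Z)$, for $Z\subseteq X$, that runs in time $\poly(n)2^{O(\lambda d/g)}$ and lists $2^{O(g^2\lambda)}$ vectors. Suppose that $\Psi(X\setminus Z)\le14g$ and that $w\in\R^d$ satisfies $\Psi(\{x\in Z\mid |w\cdot x|>1\})\le\phi$. Then some listed $u$ is within distance $3d^3$ of a vector that imitates $w$.
\end{lemma}

Algorithm~\ref{alg:inc} combines these procedures. The instruction \emph{choose} means that the computation continues separately with every member of the list. All branches add to the same family $\mathcal F_2$.

\begin{algorithm}[ht]
\caption{\textsc{Increment}$(X,\eps)$}\label{alg:inc}
\textbf{Input:} A normalized set $X\subseteq\R^d$ with $d\ge d_0$, and $\eps$ as above.\\
\textbf{Output:} Families $\mathcal F_1,\mathcal F_2$ that satisfy Theorem~\ref{thm:inc}.
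\begin{enumerate}[nosep]
\item Add the tests of Lemma~\ref{lem:mom} to $\mathcal F_1$. Set $Z:=X$.
\item Repeat for $N=\lfloor(28g/\phi)^2\rfloor+1$ rounds:
\begin{enumerate}[nosep]
\item Choose $u$ from \textsc{Jump}$(Z)$, and set $\rho:=3d^3$.
\item While $\rho>1/(8d)$: choose a new $u$ from \textsc{Halve}$(u,\rho)$, and set $\rho:=\rho/2$.
\item Add the set $\{x\mid u\cdot x>1/2\}$ to $\mathcal F_2$. Set $Z:=\{x\in Z\mid |u\cdot x|\le1/2\}$.
\item Call \textsc{Reweight}$(Z,0)$, only in order to add its tests.
\end{enumerate}
\item When all branches have ended, return $\mathcal F_1,\mathcal F_2$.
\end{enumerate}
\end{algorithm}

\section{Boosting the density}
We return to an arbitrary input $P\subseteq\R^d$, and identify $p\in P$ with $(p,1)\in\R^{d+1}$. Algorithm~\ref{alg:cells} applies Theorem~\ref{thm:inc} repeatedly, until the density of the halfspace has grown from $\eps$ to $1-\eps$.

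\begin{algorithm}[ht]
\caption{\textsc{Cells}$(P,\eps)$}\label{alg:cells}
\textbf{Input:} A set $P$ of $n$ points in $\R^d$, and $\eps\in(0,1/2)$.\\
\textbf{Output:} A family $\mathcal F$ that satisfies Theorem~\ref{thm:main}.
\begin{enumerate}[nosep]
\item Replace $\eps$ by the largest power of two not exceeding $\min\{\eps,1/(d+1),1/d_0\}$. Set $\eta:=\eps^{10}$.
\item Build a tree of subsets with root $P$ and with lengths on its edges. For every nonempty node $S$ whose distance from the root is at most $8\ln(1/\eps)$:
\begin{enumerate}[nosep]
\item Split off subsets of $S$ by Lemma~\ref{lem:norm} until at most $\eta|S|$ points remain. Those of size at least $\eta|S|$ are the \emph{pieces} of $S$.
\item Apply Theorem~\ref{thm:inc} to the normalized copy of each piece. Every set of $\mathcal F_i$, viewed as a subset of $S$, becomes a child of $S$ with edge length $\gamma_i$.
\end{enumerate}
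\item Return all nodes and pieces of size at least $2^{-D}n$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Main result]\label{thm:main}
For every set $P$ of $n$ points in $\R^d$ and every $\eps\in(0,1/2)$, Algorithm~\ref{alg:cells} returns an $(\eps,D)$-cell system in time $\poly(n)2^D$, with $D=D(d,\eps)$ as in~\eqref{eq:D}.
\end{theorem}

\section{Applications}
\paragraph{PAC learning of polytopes.}
Fix any distribution on labeled examples in $\R^d\times\{+,-\}$. For $Q\subseteq\R^d$, let $\err(Q)$ be the error probability of the classifier that answers $+$ exactly on $Q$.

\begin{theorem}\label{thm:pac}
There is an algorithm that gets $k\ge1$, $\eps\in(0,1/2)$ and independent labeled examples, runs in expected time $2^{O(d^{8/9}\log^2d\,\log^2(dk/\eps))}$, and returns a polytope $\hat Q$ with the following property. If $Q$ is a $k$-polytope and positive examples fall outside $Q$ with probability zero, then $\err(\hat Q)\le\err(Q)+\eps$ with probability at least $9/10$.
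\end{theorem}

Ordinary PAC learning is the case $\err(Q)=0$. The confidence can be raised by repetition and validation.

\paragraph{Deterministic $\eps$-nets.}
A halfspace that contains almost all of a normalized set also contains its mean. It therefore suffices to keep an exact Carath\'eodory coreset of one such mean for each cell.

\begin{theorem}\label{thm:net}
For every set of $n$ points in $\R^d$ and $\eps\in(0,1/2)$, an $\eps$-net for halfspaces of size $2^{O(D(d,\eps))}$ can be computed deterministically in time $\poly(n)2^{O(D(d,\eps))}$.
\end{theorem}

\paragraph{Low-rank matrices.}
The last application is combinatorial. It applies, for example, to the incidences between the vertices and the facets of a polytope.

\begin{corollary}\label{cor:zero}
Let $\eps\in(0,1/2)$. If at least an $\eps$ fraction of the entries of a nonnegative real matrix of rank at most $d$ are zero, then it has an all-zero submatrix on a $2^{-O(D(d,\eps))}$ fraction of its rows and of its columns.
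\end{corollary}

\section{Conclusions and Future Work}
Neither a margin nor a special distribution is needed to learn polytopes in subexponential time, and randomness is not needed to hit all heavy halfspaces in subexponential time. We do not expect the exponent $8/9$ to be optimal. For cell systems it cannot be below $1/2$: take as points the indicator vectors of the subsets of $\{1,\dots,d\}$ of size $\sqrt d$, take as halfspaces the conditions of being disjoint from such a subset, and apply the rectangle bound of~\cite{BFS86}. It remains open whether deterministic $\eps$-samples, or agnostic learning of a halfspace with two-sided noise, are possible in time $2^{o(d)}$.

\appendix

\section{Proofs of Lemmas~\ref{lem:norm}--\ref{lem:vol}}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
We use the following theorem of~\cite{DR24}. Let $y_1,\dots,y_m$ span $\R^r$, and let $\delta>0$. A deterministic algorithm with $\poly(m,\log(1/\delta))$ operations returns one of two outputs. The first is a vector $z>0$ such that, with $W=\sum_jz_jy_jy_j^\top$, every $z_jy_j^\top W^{-1}y_j$ is within $\delta$ of $r/m$. The second is a subset $S$ of the vectors with $|S|r/m>\operatorname{rank}(S)$.

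Apply it in the span of the input with $\delta=r/(2m)$. In the first case, compute $A$ with $A^\top A=W^{-1}$ by Cholesky factorization. The vectors $\sqrt{mz_j}\,Ay_j$ are then normalized. In the second case, repeat with $S$. Its rank is smaller, and its ratio of size to rank is larger. This ratio starts at $n/d$ or more, so the final set has at least $n/d$ vectors.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
Project $X$ onto $L$. A \emph{wedge} is an intersection of two halfspaces of $L$. By~\cite{CM96}, a $\delta$-net for wedges of size $\poly(k/\delta)$ can be computed in time $(2k/\delta)^{O(k)}n$. Take $\delta=\eta^2/(6M)$. Call the multiples of $\eta$ in $[-M,M]$ \emph{thresholds}; there are at most $3M/\eta$ of them. Consider the hyperplanes $\{u\in L\mid u\cdot x=a\}$, for net points $x$ and thresholds $a$, and list one vector from every face of their arrangement.

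Let $u$ be listed for the face of $w$. For each threshold $a$, the wedges $\{x\mid u\cdot x\ge a>w\cdot x\}$ and $\{x\mid w\cdot x\ge a>u\cdot x\}$ miss the net. So the union of these wedges has probability at most $\eta$. Outside the union no threshold separates $u\cdot x$ from $w\cdot x$, and the clipped values differ by at most $\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vol}]
Repeatedly picking the vector farthest from the span of the previous ones gives at least $1/k!$ times the maximum volume~\cite{CMI09}. After that, at most $\log k!$ successive replacements can double the volume.
\end{proof}

\medskip\noindent
In Appendices~\ref{app:mom}--\ref{app:jump} we use the setting of Section~\ref{sec:inc}. In particular $d_0\le d\le1/\eps$, $\alpha\ge\eps/2$, $\beta\ge\eps$ and $\eta=\eps^{10}$. Inequalities between different powers of $d$ or of $\eps$ hold because $d_0$ is large. Since $\theta\le1/4$, we also have
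\begin{equation}\label{eq:ab}
(1+2\beta\theta)\alpha\le1-\beta/2 .
\end{equation}

\section{Proof of Lemma~\ref{lem:mom}}\label{app:mom}
\begin{proof}
Let $\psi(x)$ be either $x/\sqrt{2d}$ or $xx^\top/(2d)$. It is a vector with at most $d^2$ coordinates, and $\norm{\psi(x)}\le1$. For both choices add the test $1-\norm\psi^2$, and the tests $(\psi_i+a)^2/4$ for all coordinates $i$ and all multiples $a$ of $\eta$ in $[-1,1]$.

For every unit vector $z$,
\[
2+2z\cdot\psi=\sum_i(\psi_i+z_i)^2+\big(1-\norm\psi^2\big).
\]
Round each $z_i$ on the right to a multiple of $\eta$ and apply~\eqref{eq:test} to every term. This gives
\[
\E_T[2+2z\cdot\psi]\le(1+\beta\gamma_1)\E[2+2z\cdot\psi]+O(d^2\eta).
\]
As $2+2z\cdot\psi\le4$, we obtain $z\cdot(\E_T[\psi]-\E[\psi])\le2\beta\gamma_1+O(d^2\eta)\le3\beta g/d$. Hence $\norm{\E_T[\psi]-\E[\psi]}\le3\beta g/d$. Multiplying by $\sqrt{2d}$ and by $2d$, respectively, proves the two bounds.
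\end{proof}

\section{Proof of Lemma~\ref{lem:reweight}}
\begin{proof}
\textbf{The procedure.} Do the following for every power of two $b\in[\eps,1]$ and every integer $j$ with $|j|\le\eps^{-2}$. Extend $\ell$ by zero outside $Z$, and put
\[
\Phi(x)=\Big(\frac{\sqrt d}{bg}\ell(x),\ \frac{\sqrt d}{bg}x,\ \frac1gxx^\top\Big),\qquad
t=\Big(j,\ \frac{\sqrt d}{bg}\E[x],\ \frac1gI\Big).
\]
Then $\norm{\Phi(x)}\le6d/(\eps g)\le\eps^{-2}$ and $\norm t\le2\eps^{-2}$. We run Frank--Wolfe to bring $q=\E[f\Phi]$ close to $t$, over the functions $0\le f\le(1+b\theta)\one_Z$, starting from $f=0$. For the current $q$ let
\[
h(x)=\one_Z(x)\big((t-q)\cdot\Phi(x)\big)_+,\qquad f^*=(1+b\theta)\one_{\{h>0\}},\qquad q^*=\E[f^*\Phi].
\]
Both $\norm{t-q}$ and $\norm{q^*-q}$ are at most $4\eps^{-2}$. If $(t-q)\cdot(q^*-q)>1$, replace $f$ by $(1-s)f+sf^*$ with $s=\eps^4/16$. This decreases $\norm{t-q}^2$ by at least $s$. So after $2^{O(\lambda)}$ steps we reach
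\begin{equation}\label{eq:fw}
(1+b\theta)\E[h]=(t-q)\cdot q^*\le(t-q)\cdot q+1 .
\end{equation}
We then list $f$ and add the test $\eps^4h/4$.

\textbf{Correctness.} Consider the $b$ with $\beta\le b<2\beta$; it gives (i). Let $t^*=\E_T[\one_Z\Phi]$, and consider the integer $j$ closest to its first coordinate. Lemma~\ref{lem:mom} and the assumption on $Z$ give
\[
\norm{t-t^*}\le1+5+6+\eta/\eps^5\le13 .
\]
By~\eqref{eq:test} and~\eqref{eq:fw},
\[
(t-q)\cdot t^*\le\E_T[h]\le(1+b\theta)\E[h]+8\eta/\eps^4\le(t-q)\cdot q+2 .
\]
Therefore $\norm{t-q}^2\le(t-q)\cdot(t-t^*)+2\le13\norm{t-q}+2$, and $\norm{t-q}\le14$. The last block of $t-q$ gives (ii). Also $\norm{q-t^*}\le27$. The difference in (iii) is $bg/\sqrt d$ times the inner product of $q-t^*$ with $(1,v,0)$. Its absolute value is thus at most $27\sqrt2\cdot2\beta g/\sqrt d\le78\beta g/\sqrt d$.
\end{proof}

\section{Proof of Lemma~\ref{lem:halve}}
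We first show that points whose sign is known carry almost none of $T$.

\begin{observation}\label{obs}
Let $w'$ imitate a stuck query. Suppose that $w'\cdot x>2\eta$ on a set $C^+\in\mathcal F_2$, and $w'\cdot x<-2\eta$ on a set $C^-$. Then $\pr_T(C^+\cup C^-)\le12\eta/\eps$.
\end{observation}
\begin{proof}
Both $C^-\cap T$ and $C^+\setminus T$ lie in the exceptional set. So $\pr_T(C^-)\le2\eta/\alpha\le4\eta/\eps$ and $\pr(C^+)\le\alpha\pr_T(C^+)+2\eta$. Since $C^+$ does not gain $\theta$, inequality~\eqref{eq:ab} gives $\pr_T(C^+)\le(1-\beta/2)\pr_T(C^+)+4\eta$. Hence $\pr_T(C^+)\le8\eta/\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:halve}]
\textbf{The procedure.} Put $\ell(x)=u\cdot x/\rho$ and $Z=\{x\mid|\ell(x)|\le2\sqrt d\}$. Add the set $\{\ell>2\sqrt d\}$ to $\mathcal F_2$, and call \textsc{Reweight}$(Z,\ell)$.

Let $\tau=10^{-5}\sqrt d/g$. Let $s=\lceil cg^2\rceil$ and $m=2\lceil c\log d\rceil+1$ for a large absolute constant $c$. Call a vector \emph{sparse} if it is an average of $s$ members, not necessarily distinct, of the set
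\[
\{0\}\cup\{(d^2/j)e_i\mid 1\le i\le d,\ j\in\mathbb Z,\ 0<|j|\le d^2\}.
\]
For every $f$ listed by \textsc{Reweight} and all sparse vectors $v_0,\dots,v_m$, define
\begin{align*}
\tilde y(x)&=\ell(x)+\operatorname{median}(v_1\cdot x,\dots,v_m\cdot x),&
\hat y&=\big[\operatorname{sign}(\tilde y)(|\tilde y|-\tau)_+\big]_{4\sqrt d}\,,\\
\Delta&=I-\E[fxx^\top],&
v'&=\Delta v_0+\E[f(\hat y-\ell)x],
\end{align*}
and list $u+\rho v'$. There are $2^{O(\lambda)}d^{O(sm)}$ choices, as claimed.

For the analysis let $v=(w'-u)/\rho$ and $y(x)=\ell(x)+v\cdot x=w'\cdot x/\rho$. We have $\norm v\le1$, and we need a choice with $\norm{v-v'}\le1/2$.

\textbf{The function $y$ is small on average.} Since $|v\cdot x|\le\sqrt{2d}$, we have $|y|\le4\sqrt d$ on $Z$. Outside $Z$, the number $w'\cdot x$ has the sign of $\ell(x)$, and its absolute value is at least $\rho(2-\sqrt2)\sqrt d>2\eta$. By Observation~\ref{obs}, $\pr_T(X\setminus Z)\le12\eta/\eps$. So we may fix an $f$ as in Lemma~\ref{lem:reweight}.

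Let $a=\E[\one_Zy_+]/\alpha$. On $Z$, the difference $|\one_Ty-y_+|$ is at most $2\eta/\rho\le16d\eta$ outside the exceptional set, and at most $4\sqrt d$ inside it. Hence
\[
\big|\E_T[\one_Zy]-a\big|\le48d\eta/\eps\le\beta g/\sqrt d .
\]
Lemma~\ref{lem:reweight}(iii) now gives $\E[fy]\ge a-79\beta g/\sqrt d$. On the other hand, Lemma~\ref{lem:reweight}(i) and~\eqref{eq:ab} give $\E[fy_+]\le(1-\beta/2)a$. Subtracting,
\[
\beta a/2+\E[fy_-]\le79\beta g/\sqrt d .
\]
Both terms on the left are nonnegative, so
\begin{equation}\label{eq:thin}
\E[f|y|]\le a+\E[fy_-]\le240g/\sqrt d .
\end{equation}

\textbf{Choosing the sparse vectors.} Round the coordinates of $v$ towards zero to multiples of $d^{-2}$, obtaining $\bar v$. Then $\norm{\bar v}\le1$ and $\norm{v-\bar v}\le d^{-3/2}$. Consider the random vector that equals $e_i/\bar v_i$ with probability $\bar v_i^2$, for each $i$ with $\bar v_i\ne0$, and equals $0$ otherwise. Its mean is $\bar v$ and its second moment matrix is at most $I$. The average $\xi$ of $s$ independent copies is sparse, and has covariance at most $I/s$.

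The expectation of $\norm{\Delta(\xi-\bar v)}^2$ is at most $(14g)^2/s$. So some sparse $v_0$ satisfies
\[
\norm{\Delta(v_0-v)}\le14g/\sqrt s+14gd^{-3/2}\le1/4 .
\]
For a fixed $x$ we have $|(v-\bar v)\cdot x|\le\tau/2$. By Chebyshev's inequality, $|(\xi-v)\cdot x|>\tau$ has probability at most $8d/(s\tau^2)\le1/4$. For the median of $m$ independent copies this probability is at most $d^{-2}$. By averaging over $x$, there are sparse $v_1,\dots,v_m$ with $\pr(|\tilde y-y|>\tau)\le d^{-2}$.

\textbf{Recovering $v$.} If $x\in Z$ and $|\tilde y-y|\le\tau$, then $\hat y$ lies between $0$ and $y$, and within $2\tau$ of $y$. For such $x$ we have $(y-\hat y)^2\le2\tau|y|$. On the rest of $Z$ we have $(y-\hat y)^2\le64d$. Using $f\le2\cdot\one_Z$ and~\eqref{eq:thin},
\[
\E[f^2(y-\hat y)^2]\le4\tau\cdot240g/\sqrt d+256/d\le1/16 .
\]
The coordinates of $x$ are orthonormal functions on $X$, so Bessel's inequality gives $\norm{\E[f(y-\hat y)x]}\le1/4$. Finally, $v=\Delta v+\E[f(y-\ell)x]$, and therefore
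\[
\norm{v-v'}\le\norm{\Delta(v-v_0)}+\norm{\E[f(y-\hat y)x]}\le1/2 .\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:jump}}\label{app:jump}
\begin{lemma}\label{lem:psi}
For all $S,S'\subseteq X$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\Psi(S)$ is the least norm of a symmetric matrix $F$ with $A_S\preceq\theta I+F$;
\item $\Psi(S)\le\Psi(S')+2d\,\pr(S\setminus S')$;
\item $\pr(S)\le2\theta+2\Psi(S)/\sqrt d$;
\item $\Psi(S\cup S')^2\ge\Psi(S)^2+\Psi(S')^2$ if $S$ and $S'$ are disjoint.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the monotonicity of eigenvalues; the minimum is attained by the positive part of $A_S-\theta I$. Part (b) follows from (a) and $\norm{xx^\top}\le2d$. Part (c) follows from $\frac d2\pr(S)\le\tr A_S\le\theta d+\sqrt d\,\Psi(S)$.

For (d), let $W=\big(A_S^{1/2}\mid A_{S'}^{1/2}\big)$. The matrices $WW^\top=A_{S\cup S'}$ and $W^\top W$ have the same nonzero eigenvalues. The diagonal blocks of $W^\top W$ are $A_S$ and $A_{S'}$, so in a suitable orthonormal basis its diagonal consists of their eigenvalues. The eigenvalues of a symmetric matrix majorize its diagonal. The claim follows because $\mu\mapsto(\mu-\theta)_+^2$ is convex and vanishes at $0$.
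\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jump}]
We first compute a long list of candidates, and then show that the relevant ones lie near a single subspace of dimension $K$. Let $M=d^4+1$ and $R=\{x\in Z\mid|w\cdot x|>1\}$. By Lemma~\ref{lem:psi}(c), applied to $R$ and to $X\setminus Z$,
\[
\pr(|w\cdot x|>1)\le p:=4\theta+2(14g+\phi)/\sqrt d=O(g^{-2}).
\]

\textbf{Step 1: a long list.} Let $m=\lceil gd\rceil$. By repeating all points equally often we may assume that $n\ge m$. Take a prime $q\in[n,2n]$, pad $X$ with zero vectors to $q$ elements, and index them by $\mathbb Z_q$. Each pair $(a,b)\in\mathbb Z_q^2$ defines a \emph{sample}: the elements with indices $a+jb$ for $j=1,\dots,m$. Put $h=\lceil3pm\rceil$ and $k=\lceil192d/g\rceil+h$. Then $k=O(d/g)$, and $k<d$.

Go over all samples and all ways to delete at most $h$ of their elements. If the remaining vectors have rank at least $d-k$, compute a locally maximal $(d-k)$-tuple of them. Apply Lemma~\ref{lem:low}, with $X$, $M$ and $\eta$, to the orthogonal complement of the tuple. Let $U_0$ be the union of the resulting lists. It is computed in time $\poly(n)2^{O(\lambda d/g)}$.

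We claim that one of these complements is within distance $4d$ of $w$. For uniform $(a,b)$, the sample elements $x_1,\dots,x_m$ are pairwise independent. So for $\Sigma=\frac1m\sum_jx_jx_j^\top$, the expectation of $\norm{\Sigma-\frac nqI}^2$ is at most $4d^2/m\le4d/g$. By Markov's inequality, some sample has both $\norm{\Sigma-\frac nqI}^2\le12d/g$ and at most $h$ elements with $|w\cdot x_j|>1$. As $n/q\ge1/2$, at most $192d/g$ eigenvalues of its matrix $\Sigma$ are below $1/4$. Delete the elements with $|w\cdot x_j|>1$. This changes $\Sigma$ by a matrix of rank at most $h$, so at least $d-k$ eigenvalues remain at least $1/4$.

Consequently, for every subspace of dimension $d-k-1$, some remaining element has distance at least $1/2$ from it. By local maximality, each vector of the tuple has distance at least $1/4$ from the span of the others. So the dual basis of the tuple, within its span, consists of vectors of norm at most $4$. The projection of $w$ onto this span has coefficients $w\cdot x_j\in[-1,1]$ in the dual basis, and thus has norm at most $4d$. This proves the claim.

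Hence $w=w_1+v_1$ with $\norm{v_1}\le4d$, and some $u_1\in U_0$ satisfies
\begin{equation}\label{eq:u1}
\pr\big(\,\big|[u_1\cdot x]_M-[w_1\cdot x]_M\big|>\eta\,\big)\le\eta .
\end{equation}

\textbf{Step 2: filtering.} For $u\in U_0$ let $R(u)=\{x\in Z\mid|u\cdot x|>d^2\}$. Compute a set $U\subseteq U_0$ that contains every $u$ with $\Psi(R(u))\le2\phi$ and no $u$ with $\Psi(R(u))>3\phi$. This needs the eigenvalues of $A_{R(u)}$, which lie in $[0,1]$, only to accuracy $1/\poly(d)$, so bisection suffices.

On $Z\setminus R$ we have $|w_1\cdot x|\le1+4d\sqrt{2d}\le d^2-1$. By~\eqref{eq:u1}, $\pr(R(u_1)\setminus R)\le\eta$. Lemma~\ref{lem:psi}(b) gives $\Psi(R(u_1))\le\phi+2d\eta\le2\phi$. Thus $u_1\in U$.

\textbf{Step 3: every $K+1$ members of $U$ are almost dependent.} Let $z_0,\dots,z_K\in U$ and $Z'=Z\setminus\bigcup_jR(z_j)$. By Lemma~\ref{lem:psi}(a),
\[
A_{Z'}\succeq I-A_{X\setminus Z}-\sum_{j=0}^KA_{R(z_j)}\succeq\big(1-(K+2)\theta\big)I-F=\tfrac34I-F,
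\]
where $\norm F\le14g+3(K+1)\phi\le\sqrt K/4$. At most $K$ eigenvalues of $F$ exceed $1/4$, so at most $K$ eigenvalues of $A_{Z'}$ are below $1/2$. Choose a combination $z=\sum_jc_jz_j$ with $\max_j|c_j|=1$ that is orthogonal to the eigenvectors of these small eigenvalues. On $Z'$ we have $|z\cdot x|\le(K+1)d^2$. Therefore
\[
\tfrac12\norm z^2\le z^\top A_{Z'}z\le(K+1)^2d^4,
\]
and $\norm z\le d^3$. In particular, one of $z_0,\dots,z_K$ is within distance $d^3$ of the span of the others.

\textbf{Step 4: one subspace.} If $U$ has rank at most $K$, let $L$ be its span. Otherwise let $L$ be the span of a locally maximal $K$-tuple $z_1,\dots,z_K$ from $U$. We claim that $\dist(z_0,L)\le2d^3$ for every $z_0\in U$. This is clear in the first case. In the second case, let $z_i$ be the vector given by Step~3. Then
\[
\vol(z_1,\dots,z_K)\dist(z_0,L)=\vol(z_0,\dots,z_K)\le d^3\vol\big((z_j)_{j\ne i}\big)\le2d^3\vol(z_1,\dots,z_K).
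\]
The procedure returns the list of Lemma~\ref{lem:low} for $X,L,M,\eta$. It has $2^{O(K\lambda)}=2^{O(g^2\lambda)}$ vectors.

\textbf{Step 5: the imitating vector.} Write $u_1=w_2+v_2$ with $w_2\in L$ and $\norm{v_2}\le2d^3$. Let $u$ be the returned vector that approximates $w_2$, and put $w'=u+v_1+v_2$. Then $\norm{w'-u}\le3d^3$.

If $|c|\le M-1$, then $[a+c]_1=[[a]_M+c]_1$ for every $a$. Both $|v_1\cdot x|$ and $|(v_1+v_2)\cdot x|$ are at most $d^4=M-1$. So, outside a set of probability $2\eta$, each of the two approximations in
\[
[w\cdot x]_1=[(w_1+v_1)\cdot x]_1\approx[(u_1+v_1)\cdot x]_1=[(w_2+v_1+v_2)\cdot x]_1\approx[w'\cdot x]_1
\]
has error at most $\eta$. Hence $w'$ imitates $w$.
\end{proof}

\section{Proof of Theorem~\ref{thm:inc}}
\begin{proof}
\textbf{Small dimension.} If $d<d_0$, apply Lemma~\ref{lem:low} with $L=\R^d$ and $M=1$. Let $\mathcal F_1=\mathcal F_2$ consist of the $2^{O(\lambda)}$ sets $\{x\mid u\cdot x>0\}$, and let $\gamma_1=\gamma_2=1/2$. A query can be scaled so that $|w\cdot x|\ge1$ on $X$. Then one of these sets, $C$, differs from $T$ on a set of probability at most $\eta$. It gains $1/2$, because $\pr_T(C)\ge1-2\eta/\eps$ while $(1+\beta/2)\pr(C)+\eta\le1-\beta/2+3\eta$. From now on $d\ge d_0$, and we use Algorithm~\ref{alg:inc}.

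\textbf{Proof of (i), and running time.} We have $\log|\mathcal F_1|=O(\lambda)$ and $\gamma_1=d^{-8/9}$. A round makes one choice from \textsc{Jump} and $O(\log d)$ choices from \textsc{Halve}. As $\lambda\ge\log d$, these choices are described by $O(g^2\lambda\log^2d)$ bits. There are $N=O(g^4)$ rounds, so $\log|\mathcal F_2|=O(g^6\lambda\log^2d)$. Since $\gamma_2=\Theta(g^{-2})$, part (i) holds with $B=O(g^8\lambda\log^2d)$. Each call takes time $\poly(n)2^{O(B)}$, since $d/g=g^8$.

\textbf{Proof of (ii).} Suppose that some query $w$ is stuck. We construct a branch whose sets $X=Z_0\supseteq Z_1\supseteq\dots\supseteq Z_N$, at the ends of the rounds, satisfy
\begin{equation}\label{eq:inv}
\pr_T(X\setminus Z_i)\le12i\eta/\eps,\qquad \Psi(X\setminus Z_i)\le14g,\qquad \Psi(Z_{i-1}\setminus Z_i)\ge\phi/2 .
\end{equation}
The first two conditions hold for $i=0$. Assume that they hold for $Z=Z_{i-1}$.

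By Lemma~\ref{lem:psi}(c) we have $\pr(Z)\ge1/2$, and hence, by the same inequality, $\Psi(Z)>\phi$. Among the numbers $|w\cdot x|$ with $x\in Z$, all of which are positive, let $s$ be the largest one with $\Psi(\{x\in Z\mid|w\cdot x|\ge s\})\ge\phi$. Divide $w$ by $s$. This does not change $T$, so $w$ is still stuck. Now
\[
\Psi(\{x\in Z\mid|w\cdot x|>1\})<\phi\le\Psi(\{x\in Z\mid|w\cdot x|\ge1\}).
\]
By Lemma~\ref{lem:jump}, we can choose $u$ within distance $3d^3$ of a vector $w'$ that imitates $w$. By Lemma~\ref{lem:halve}, we can keep $\norm{w'-u}\le\rho$ throughout Step~2(b). At its end, $|(w'-u)\cdot x|\le\sqrt{2d}/(8d)\le1/4$ on $X$.

Observation~\ref{obs} applies to the sets $\{u\cdot x>1/2\}$ and $\{u\cdot x<-1/2\}$. This gives the first condition in~\eqref{eq:inv}.

As $N\le d$, it follows that $\pr_T(X\setminus Z_i)\le\eta/\eps^3$. So the call in Step~2(d) lists an $f\le(1+\theta)\one_{Z_i}$ for which $\Delta=I-\E[fxx^\top]$ has norm at most $14g$. Then
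\[
A_{X\setminus Z_i}=I-A_{Z_i}\preceq I-\frac{I-\Delta}{1+\theta}\preceq\theta I+\frac{\Delta}{1+\theta},
\]
and Lemma~\ref{lem:psi}(a) gives the second condition.

Every non-exceptional $x\in Z$ with $|w\cdot x|\ge1$ has $|u\cdot x|\ge3/4-2\eta$, and is removed. By Lemma~\ref{lem:psi}(b), $\Psi(Z\setminus Z_i)\ge\phi-4d\eta\ge\phi/2$. This is the third condition, and it completes the induction.

Finally, Lemma~\ref{lem:psi}(d) and~\eqref{eq:inv} give $N\phi^2/4\le\Psi(X\setminus Z_N)^2\le(14g)^2$. This contradicts the choice of $N$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Decreasing $\eps$ only strengthens the guarantee, so let $\eps$ be the value after Step~1. Then $\lambda=\log(1/\eps)$ is within a constant factor of the original $\log(d/\eps)$. Let $B=\Theta(d^{8/9}\lambda\log^2d)$ be valid in Theorem~\ref{thm:inc} for all dimensions up to $d+1$. Every edge has length between $\gamma_0=(d+1)^{-8/9}/2$ and $1/2$. Hence the tree has depth $O(d^{8/9}\lambda)$, and every node has distance at most $8\lambda+1$ from the root. Each application of Lemma~\ref{lem:norm} removes at least a $1/(d+1)$ fraction of the remaining points, so Step~2(a) splits off $m=O(d\lambda)$ subsets.

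\textbf{Size and time.} Give a child with edge length $\gamma$ the weight $2^{-cB\gamma}$. The children of a node have total weight at most $2m2^{-(c-1)B\gamma_0}$. This is at most $1$ for a large constant $c$, because $B\gamma_0=\Omega(\lambda)$. So the products of the weights along the paths to any given depth sum to at most $1$. Every such product is at least $2^{-cB(8\lambda+1)}$. The tree therefore has $2^{O(B\lambda)}$ nodes. This gives the bounds on size and time, with $D=O(B\lambda)$.

\textbf{Correctness.} Let $H$ be $\eps$-heavy. As $P$ is finite, there is a $w\in\R^{d+1}$ such that $w\cdot(p,1)$ is positive on $P\cap H$ and negative on $P\setminus H$. The maps of Lemma~\ref{lem:norm} preserve the existence of such a vector. The \emph{density} of a set is the fraction of its points that are in $H$. The \emph{log-odds} of a density $\alpha$ is $\ln(\alpha/(1-\alpha))$.

We walk down the tree, starting at the root, until we meet a node or a piece of density at least $1-\eps$. Let the current node $S$ have density $\alpha_0\in[\eps,1-\eps)$. Its pieces cover all but a fraction $(m+1)\eta\le\eps^6$ of it. So some piece has density $\alpha\ge\alpha_0-\eps^6\ge\eps/2$. If $\alpha\ge1-\eps$, we stop. Otherwise Theorem~\ref{thm:inc} gives a child that gains its edge length $\gamma$. With $\beta=1-\alpha$, its density $\alpha'$ satisfies
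\[
\alpha'\ge\alpha(1+\beta\gamma),\qquad 1-\alpha'\le\beta(1-\alpha\gamma).
\]
Passing from the piece to the child thus raises the log-odds by at least $\ln(1+\beta\gamma)-\ln(1-\alpha\gamma)\ge\gamma/2$. Passing from $S$ to the piece lowered it by at most $4\eps^5\le\gamma/4$. The net increase is at least $\gamma/4$.

Until the walk ends, the log-odds of its nodes stay between $-\ln(1/\eps)$ and $\ln(1/\eps)$. So these nodes have distance at most $8\ln(1/\eps)$ from the root, and the algorithm does expand them. Hence the walk ends at a set of density at least $1-\eps$. Each of its $O(d^{8/9}\lambda)$ steps keeps at least an $\eta\cdot\eps\eta/2$ fraction of the points. The final set thus has at least $2^{-O(d^{8/9}\lambda^2)}n\ge2^{-D}n$ points, and is returned.
\end{proof}

\section{Proof of Theorem~\ref{thm:pac}}
\begin{proof}
\textbf{The algorithm.} Let $t=\lceil c(dk/\eps)^4\rceil$ for a large absolute constant $c$. Put $\eps'=1/(2t)$, $D=D(d,\eps')$ and $n=\lceil4t2^D/\eps\rceil$. Draw $n$ examples and start with $\hat Q=\R^d$. Let $S$ denote the set of negative examples in the current $\hat Q$, and repeat the following.

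If $|S|<\eps n/4$, stop. Otherwise compute an $(\eps',D)$-cell system for $S$. Every cell $C$ has at least $t$ points; form $\lfloor|C|/t\rfloor$ disjoint groups of $t$ points in it. For each group, solve a linear program to find an affine function that is nonnegative on all positive examples and at most $-1$ on the group. If no group has one, stop. Otherwise intersect $\hat Q$ with the halfspace on which one such function is nonnegative.

\textbf{Running time.} Every added halfspace removes at least $t$ examples from $S$, so $\hat Q$ is an $(n/t)$-polytope. Each linear program takes expected time $O(d^2n)+2^{O(\sqrt{d\log d})}$ by~\cite{Cla95,MSW96}. The total is $\poly(n)2^{O(D)}=2^{O(D)}$, which is the stated bound.

\textbf{Error on the sample.} Almost surely $Q$ contains all positive examples. Let $H$ be the complement of one of the halfspaces that define $Q$. Suppose that $|S|\ge\eps n/4$ and $|H\cap S|\ge\eps'|S|$. Then some cell $C$ has at most $|C|/(2t)<\lfloor|C|/t\rfloor$ points outside $H$. So one of its groups lies entirely in $H$. The linear program of this group is feasible, and the algorithm does not stop.

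At the end, therefore, either $|S|<\eps n/4$ or $|S\setminus Q|\le k\eps'n\le\eps n/4$. The polytope $\hat Q$ errs on the sample only at the points of $S$, and $Q$ errs at all points of $S\cap Q$. Hence the sample error of $\hat Q$ exceeds that of $Q$ by at most $\eps/4$.

\textbf{Generalization.} The class of $(n/t)$-polytopes has VC-dimension $V=O(d(n/t)\log n)$~\cite{BEHW89}. Since $\log n=O(d\log^4t)$ and $d^2/\eps^2\le\sqrt t$, we have $V/(\eps^2n)=O(\log^4t/\sqrt t)$. This is below any given constant when $c$ is large, and also $\eps^2n\ge c$. By the uniform convergence theorem, a sample of size $O((V+1)/\eps^2)$ estimates the errors of all members of a class of VC-dimension $V$ to within $\eps/4$, with probability at least $9/10$. Apply it to this class together with $Q$. We obtain $\err(\hat Q)\le\err(Q)+3\eps/4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:net}}
\begin{proof}
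Apply Theorem~\ref{thm:main} with $\eps'=\min\{\eps,1/(5(d+1)^2)\}$. For each cell $C$, apply Lemma~\ref{lem:norm} to the vectors $(p,1)$ with $p\in C$. We get a normalized set $X\subseteq\R^r$, with $r\le d+1$, that represents at least $|C|/(d+1)$ points. By Carath\'eodory's theorem, we can find in polynomial time at most $r+1$ points of $X$ whose convex hull contains $\E[x]$. Put the corresponding input points in the net.

Let $H$ be $\eps$-heavy, and let $C$ be a cell with $|C\setminus H|\le\eps'|C|$. For its set $X$, choose $w\in\R^r$ such that $w\cdot x$ is positive for the points in $H$ and negative for the others. Then $\pr(w\cdot x<0)\le(d+1)\eps'\le1/(5r)$. Since $|w\cdot x|\le\sqrt{2r}\norm w$ and $\E[(w\cdot x)^2]=\norm w^2$,
\[
w\cdot\E[x]=\E|w\cdot x|-2\E[(w\cdot x)_-]\ge\frac{\norm w}{\sqrt{2r}}-\frac{2\sqrt{2r}\norm w}{5r}>0 .
\]
So one of the selected points has $w\cdot x>0$, and its input point lies in $H$.
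\end{proof}

\section{Proof of Corollary~\ref{cor:zero}}
\begin{proof}
Write the entries as $p_i\cdot w_j$ with $p_i,w_j\in\R^d$. As they are nonnegative, the zeros of column $j$ are the points $p_i$ in the halfspace $\{p\mid p\cdot w_j\le0\}$. This halfspace is $(\eps/2)$-heavy for at least an $\eps/2$ fraction of the columns. Apply Theorem~\ref{thm:main} with $\eps'=\min\{\eps/2,1/(2d)\}$, and let $D=D(d,\eps')$.

By the pigeonhole principle, there are a cell $C$ and a set $J$ of at least an $\eps2^{-D-1}$ fraction of the columns, such that every column of $J$ has at most $|C|/(2d)$ nonzero entries in the rows of $C$. Choose at most $d$ columns of $J$ that span all the columns of $J$. They vanish simultaneously on at least half of $C$. All the columns of $J$ vanish on these rows.
\end{proof}

\end{document}
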